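# How Many Samples per Task Does a Default Policy Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask policy optimization builds a default policy by solving sampled tasks and aggregating the solutions. Existing guarantees have an error floor set by how well each task was solved. We ask whether more tasks can make up for fewer samples in each. Consider tabular tasks with $S$ states and $A$ actions, effective horizon $H$ and tolerance $\Delta$, so that solving one task costs about $Sc$ samples, where $c=AH^3/\Delta^2$. We show that learning a default policy from $K$ tasks requires

$$S^{1-o(1)}\max\Big\{\sqrt c,\ c\cdot\min\Big\{1,\frac{S}{\log K}\Big\}\Big\}$$

samples per task. Below this budget, no algorithm can guarantee a non-negligible improvement on the uniform policy, even if almost all tasks share one optimal action at almost all states. We match the bound up to $S^{o(1)}$ whenever $K\le e^S$ or $H=S^{o(1)}$. Solving each task and then voting is therefore nearly optimal until the number of tasks is exponential in the number of states.

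## 1 INTRODUCTION

A default policy carries behavior from past tasks into new ones. Moskovitz et al. (2022) gave a criterion for when this helps. Their guarantees for KL-regularized policy gradient improve on those of the uniform default once the total variation (TV) distance to the optimal policy is below $1-1/A$. Their algorithm, TVPO, seeks such a default by solving $K$ tasks and holding a vote in each state.

Their barycenter concentration lemma bounds the excess TV error of this vote by $2\zeta+O(K^{-1/2})$, where $\zeta$ is the average error of the individual solutions. The first term does not shrink with $K$. This might be a weakness of voting. A better method could pool raw experience from many unsolved tasks, and such pooling does succeed in several supervised problems. This leads to two questions.

***Q1:** Can a useful default policy be learned from tasks that are each visited too briefly to be solved?*

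***Q2:** At what rate can tasks be exchanged for samples per task?*

Our contributions are as follows.

- We prove a lower bound on the per-task budget of every adaptive learner, for every number of tasks (Theorem 4.1). The hard tasks agree on an optimal action, but each one hides that action by secret sharing.
- We give a learner that matches the bound in the regimes stated in the abstract (Theorem 5.1). With sufficiently many tasks, it uses signed votes to reduce the dependence on $A$ and $\Delta$ from $A/\Delta^2$ to $\sqrt A/\Delta$.
- We deduce limits on TVPO and on methods that distill a default policy during training (Section 6).

## 2 LEARNING A DEFAULT POLICY

**Tasks.** A task $M$ is a discounted MDP with state space $\mathcal S$, action space $\mathcal A$, deterministic rewards in $[0,1]$ and discount $\gamma\ge1/2$. Put $S=|\mathcal S|$, $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$. Tasks share $\mathcal S,\mathcal A,\gamma$ and are drawn independently from an unknown distribution $\mathcal P$. Logarithms are natural unless marked.

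**Learners.** A query names a task and a pair $(s,a)$. It returns the reward and a fresh sample of the next state. A *$(K,n)$-learner* receives $K$ tasks, makes at most $n$ queries to each, and outputs a policy $\hat\pi_0$. Its queries may be randomized, adaptive and interleaved across tasks. One query simulates one step of a trajectory, so our lower bounds also cover online learners.

**Quality of a default.** Following Moskovitz et al., define the habit function $\xi(s,a)=\Pr_M[a\text{ is optimal at }s]$, and put $\alpha^\star(s)=1-\max_a\xi(s,a)$. When optimal actions are unique, the greedy policy for $\xi$ is the TV barycenter, and $\alpha^\star(s)$ is its expected TV error. For a tolerance $\Delta\in(0,1]$, let

$$\alpha_\Delta(s;\pi)=\Pr_{M\sim\mathcal P,\ a\sim\pi(\cdot|s)}\big[Q^\star_M(s,a)<V^\star_M(s)-\Delta\big].$$

This is at most $\mathbb E_M\,d_{\rm TV}(\pi^\star_M(\cdot|s),\pi(\cdot|s))$. The two are equal if, in every task, one action leads all others at $s$ by more than $\Delta$.

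Let $n^\star(K)$ be the least $n$ for which some $(K,n)$-learner has $\mathbb E\,\alpha_\Delta(s;\hat\pi_0)\le\alpha^\star(s)+1/4$ for all $\mathcal P$ and $s$. We compare it with

$$n_K=S\max\Big\{\sqrt c,\ c\cdot\min\Big\{1,\frac S{\log K}\Big\}\Big\},\qquad c=\frac{AH^3}{\Delta^2}.$$

The notation $\tilde O$ hides powers of logarithms of the problem size and of the accuracy parameters. It never hides dependence on $K$.

## 3 RELATED WORK

**Single-task learning.** Azar et al. (2013) show that $O(SAH^3\Delta^{-2}\log(SA/\eta))$ queries estimate $Q^\star$ uniformly within $\Delta\in(0,1)$ with probability $1-\eta$, and that this rate is optimal. Applied to $K$ copies of one task, a single-task lower bound constrains only the product $nK$.

Wang et al. (2021) obtain quadratic savings in $A$ and $1/\Delta$ with quantum queries; see also Doriguello (2026). Those savings motivated our upper bound. The factor $S$ in the lower bound of Wang et al. comes from producing answers at all states. That argument does not transfer, because our learner may use different tasks for different states.

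**Multitask learning.** Brunskill and Li (2013) study transfer within a finite set of MDPs, and Rimon et al. (2022) bound the number of training tasks needed in meta-RL. Aliakbarpour et al. (2024) ask for the least per-task budget in representation learning. They show that it can be too small to learn any one task accurately.

The closest trade-off we know concerns populations of coins (Tian et al., 2017; Vinayak et al., 2019). With $K$ coins and $n$ flips each, the optimal Wasserstein error is of order $\max\{1/n,1/\sqrt{n\log K}\}$ in the ranges they treat. This has the form of $n_K$ with $S=A=H=1$. In an MDP the learner also chooses where to sample, and the target is the solution of a planning problem. We find that the benefit of many tasks is then governed by $(\log K)/S$. We know of no earlier bound of this kind.

**Techniques.** The duality between indistinguishability and polynomial approximation is developed by Bogdanov et al. (2016) and Huang and Viola (2022). Polyanskiy et al. (2017) combine duality with complex analysis in population recovery. Lemma 4.1 carries these ideas to noisy, adaptive queries, using the symmetrization of Nisan and Szegedy (1994).

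Our MDP checks iterated Shamir (1979) sharing in the manner of the sum-check protocol (Lund et al., 1992). Aaronson and Wigderson (2009) exploit the fact that such protocols can verify quantities that take many queries to compute. The supermartingale in Lemma 4.3 follows the approach of Drucker (2012). The upper bound uses quasiprobability sampling (Pashayan et al., 2015).

## 4 A LOWER BOUND FOR DEFAULT POLICIES

We first hide one bit in a group of coins, and then spread the optimal action over many such bits. Proofs are in Appendix B.

### 4.1 Hiding One Bit

A *bank* consists of $B$ coins with biases $p\in[0,1]^B$. Fix $0<p_0<p_1<1$ and write $p_j=\sin^2(\phi_j/2)$ with $\phi_j\in(0,\pi)$. Let $\vartheta$ satisfy

$$\phi_1-\phi_0\le\vartheta,\qquad \mathrm{KL}(\mathrm{Ber}(p_0),\mathrm{Ber}(p_1))\le\vartheta^2.$$

For $x\in\{0,1\}^B$, put $p^x=(p_{x_1},\dots,p_{x_B})$. A *score* is a continuous function $y:[0,1]^B\to[0,y_{\max}]$ with $y(p^0)=0$ and $y(p^x)=1$ for all $x\ne0$.

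Two priors on $p$ are *$(b,\eta)$-close* if every adaptive strategy with at most $b$ flips produces transcript laws within TV distance $\eta$ under them.

**Lemma 4.1 (Hidden score).** *Let $0<\varepsilon\le1/3$ and $\varepsilon B\ge10^5\log^2(y_{\max}/\varepsilon)$. Put $\kappa=\varepsilon B/\vartheta^2$. For every $\ell\in[1,\infty]$ there are priors $\nu_0,\nu_1$ with*

$$\mathbb E_{\nu_0}y\le\varepsilon,\qquad\nu_1(y\ge1)\ge1-\varepsilon, \tag{4.1}$$

*that are $(b,e^{-\ell})$-close for $b=10^{-5}\max\{\sqrt\kappa,\kappa/\ell\}$.*

We need to bound the mean score under $\nu_0$ because an MDP averages values, so rare large scores could change its optimal action.

Two banks already give a bound that is tight up to logarithms for polynomially many tasks.

**Corollary 4.1 (Moderately many tasks).** *There is an absolute constant $c_0>0$ such that, for large $S$, $H\ge\log^2S$, $H/\Delta\le S^{\log S}$ and $K\ge2$, we have $n^\star(K)\ge c_0\,Sc/\log K$.*

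### 4.2 Hiding an Action

Identify the actions with distinct strings in $\{0,1\}^t$, where $t=\lceil\log_2A\rceil$. Take $t$ complete trees of arity $2k$ and depth $m$, and a prime $q\in(2k,4k]$.

To share an action $\sigma$, give each node $u$ a label $\sigma_u\in\mathbb F_q$ as follows. The $i$th root receives the $i$th bit of $\sigma$. Each internal node $u$ draws a uniform polynomial $f_u$ of degree less than $k$ with $f_u(0)=\sigma_u$. Its $j$th child receives $f_u(j)$, for $j=1,\dots,2k$.

A *claim* is a pair $(u,v)$ with $v\in\mathbb F_q$. It is *true* if $v=\sigma_u$. In the *checking game*, a player holding a claim $(u,v)$ at an internal node chooses a polynomial $f$ of degree less than $k$ with $f(0)=v$. A uniform $j\in\{1,\dots,2k\}$ is then drawn, and the player moves to the claim $(j\text{th child of }u,\ f(j))$.

**Lemma 4.2 (Privacy and checking).** *The labels of any fixed set of fewer than $k^m$ leaves have a law that does not depend on $\sigma$. From a true root claim, the player can always reach a true leaf claim. From a false root claim, every strategy reaches a false leaf claim with probability at least $2^{-m}$.*

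We will store the truth value of each leaf claim in its own bank. The next lemma multiplies the learner's small advantages across banks, however it allocates its budget.

**Lemma 4.3 (Amplification).** *Let $\nu_0,\nu_1$ be $(b,\eta)$-close, with $b>0$ and $\eta\le1$. Consider two laws for $\omega\in\{0,1\}^N$ that agree on every set of fewer than $h$ coordinates. Given $\omega$, draw $N$ independent banks, the $i$th from $\nu_{\omega_i}$. The two resulting priors are $(hb/2,\ 3^N\eta^{h/2})$-close.*

### 4.3 The Main Bound

Put $\Lambda=S^{1/\log\log S}=S^{o(1)}$. We assume that $S$ exceeds an absolute constant and that

$$H\ge\log^2S,\qquad \Lambda^3\le H/\Delta\le S^{\log S},\qquad A\le S^{\log S}. \tag{4.2}$$

Some growth condition is necessary. If $A,H,\Delta$ are fixed, sparse sampling (Kearns et al., 2002) evaluates one state at a cost independent of $S$.

**Theorem 4.1 (Per-task lower bound).** *Assume (4.2) and let $2\le K\le\infty$. There are task distributions $(\mathcal P_\sigma)_{\sigma\in\mathcal A}$ and a set $\mathcal S_0$ of at least $(1-1/\Lambda)S$ states with the following properties.*

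1. *With probability at least $1-1/\Lambda$ over $M\sim\mathcal P_\sigma$, action $\sigma$ leads every other action by at least $2\Delta$ at every state of $\mathcal S_0$.*
2. *For every $(K,n)$-learner with $n\le\Lambda^{-30}n_K$, there is a $\sigma$ such that, under $\mathcal P_\sigma$,*
$$\mathbb E\Big[\frac1{|\mathcal S_0|}\sum_{s\in\mathcal S_0}\hat\pi_0(\sigma|s)\Big]\le\frac1A+2^{-S}.$$

Here $K=\infty$ allows the learner any finite number of tasks. On $\mathcal S_0$, the barycenter has error $o(1)$, while the learned default has average error at least $1-1/A-o(1)$.

## 5 TRADING TASKS FOR SAMPLES

With enough tasks, a vote need only be correct in expectation. It may be negative or very large. We use this freedom to make the maximization in a Bellman update cheaper. Proofs are in Appendix C.

**Lemma 5.1 (Signed threshold test).** *Let $\tau\in\mathbb R$, $\delta,\eta\in(0,1/2)$ and $\ell\ge1$. There is a function $\Psi:[0,1]^A\to[0,1]$ such that*

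$$\Psi(\mu)\le\eta\ \text{ if }\max_a\mu_a\le\tau,\qquad \Psi(\mu)\ge1-\eta\ \text{ if }\max_a\mu_a\ge\tau+\delta.$$

*Given coins with biases $\mu$, the value $\Psi(\mu)$ has an unbiased estimator that uses $\tilde O(\sqrt A/\delta+A/(\delta^2\ell))$ flips and has absolute value at most $e^{\tilde O(\ell)}$. The hidden factors do not depend on $\ell$.*

**Algorithm 1: Signed voting.**

1. In each task, set a weight to $1$ and run value iteration, computing each maximum by binary search over threshold tests.
2. Answer each test with a fair random bit. Draw its estimator $Z$ from Lemma 5.1. Multiply the weight by $2Z$ if the answer was yes, and by $2(1-Z)$ otherwise.
3. Choose a uniform pair $(s,a)$, and test in the same way whether $a$ is nearly optimal at $s$. If the answer is yes, give $(s,a)$ a vote of $SA$ times the weight.
4. After all tasks, output the policy that is greedy for the total votes.

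The individual runs do not solve their tasks, since their tests are answered at random. All information about a task is carried by its weight.

**Theorem 5.1 (Per-task upper bound).** *Let $\varepsilon\in(0,1/2)$ and $K\ge32\varepsilon^{-2}\log(2SA/\varepsilon)$. There is a $(K,n)$-learner with $n=\tilde O(\min\{Sc,\ H^3n_K\})$ such that, for every $\mathcal P$, with probability at least $1-\varepsilon$,*

$$\alpha_\Delta(s;\hat\pi_0)\le\alpha^\star(s)+\varepsilon\quad\text{for all }s.$$

Taking $\varepsilon=1/8$ and applying Theorem 4.1 gives the trade-off.

**Corollary 5.1 (Minimax budget).** *Assume (4.2) and $K\ge2048\log(16SA)$. If $K\le e^S$ or $H=S^{o(1)}$, then $n^\star(K)=S^{\pm o(1)}n_K$.*

For $H=S^{o(1)}$, there are three regimes.

| Number of tasks | Samples per task, up to $S^{o(1)}$ |
|---|---|
| $\log K\le S$ | $SA/\Delta^2$ |
| $S\le\log K\le S\sqrt A/\Delta$ | $S^2A/(\Delta^2\log K)$ |
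| $\log K\ge S\sqrt A/\Delta$ | $S\sqrt A/\Delta$ |

## 6 UNDERSTANDING THE LITERATURE

**The error floor of TVPO.** When optimal actions lead by more than $\Delta$, spending $\tilde O(Sc)$ samples per task makes $\zeta$ small, and voting succeeds. Reduce that budget by a suitable factor $S^{o(1)}$, and Theorem 4.1 defeats every aggregation rule, even one that sees all the raw data from $e^S$ tasks. In the worst case, the cost of making $\zeta$ small is therefore essentially the cost of learning any useful default.

**Distillation during training.** Teh et al. (2017) and Galashov et al. (2019) update the default while task policies are still being trained. Moskovitz et al. observed that delaying these updates helps. Theorem 4.1 shows that early experience can be uninformative about the shared optimal action, whatever divergence or update rule is used. It applies to all implementations based on sampled transitions. It does not apply to an oracle for exact gradients.

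## 7 DISCUSSION

In the regimes of Corollary 5.1, our questions have the following answers.

***A1:** In the worst case, a useful default requires nearly enough samples to solve each task, unless there are more than $e^S$ tasks.*

***A2:** Past that point, the budget falls by the factor $(\log K)/S$ until it reaches $S\sqrt c$. No number of tasks improves its exponent in $S$.*

Two gaps remain. For $K>e^S$ and long horizons, our bounds differ by up to $H^3$. Also, the factor $\Lambda^{30}$ is negligible only asymptotically, although Corollary 4.1 avoids it at the price of a factor $\log K$. More broadly, our hard families agree almost perfectly on their optimal action throughout $\mathcal S_0$. A theory of cheap pretraining will need assumptions beyond such agreement.

## A Appendix Overview

Appendix B proves the three lemmas of Section 4, constructs the tasks, and derives the lower bounds. Appendix C proves the upper bound.

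## B Lower bounds

### B.1 Proof of Lemma 4.1

**Duality.** Suppose the lemma fails. The pairs of priors satisfying (4.1) form a convex, weakly compact set. There are finitely many deterministic tests with at most $b$ flips. By the minimax theorem, some mixture of these tests has an acceptance probability $f(p)$ satisfying

$$\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f>e^{-\ell}\quad\text{for all pairs satisfying (4.1).} \tag{B.1}$$

The function $f$ is a polynomial of total degree at most $b$. Let $\rho=\min_{x\ne0}f(p^x)-f(p^0)$, attained at $x^\star$. Applying (B.1) to point masses gives $\rho>e^{-\ell}$. Put $F=(f-f(p^0))/\rho$.

Start from the point masses at $p^0$ and $p^{x^\star}$, and fix any $p$. Moving mass $\varepsilon/\max\{1,y(p)\}$ of the first prior to $p$ preserves (4.1). So does moving mass $\varepsilon$ of the second prior to $p$. Applying (B.1) to these two modifications gives

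$$-1/\varepsilon\le F(p)\le\max\{1,y(p)\}/\varepsilon.$$

Hence $|F|\le e^{\ell_0}$ on $[0,1]^B$, where $\ell_0=\log(y_{\max}/\varepsilon)\ge1$. Also $1\le F(p^x)\le1/\varepsilon$ for $x\ne0$.

**Symmetrization.** Define

$$g(z)=\sum_xz^{|x|}(1-z)^{B-|x|}F(p^x).$$

Then $g(0)=0$, $g(1/B)\ge1-1/e$, and $0\le g\le1/\varepsilon$ on $[0,1]$. We claim that if a polynomial of degree at most $j$, with $j\ge1$, is within $0.1$ of $g$ on $[0,z_0]$, where $0<z_0\le1$, then

$$j^2/z_0\ge\varepsilon B/3. \tag{B.2}$$

This is immediate if $z_0<1/B$. Otherwise the polynomial has slope at least $0.4B$ somewhere in $[0,1/B]$, and its range on $[0,z_0]$ has length at most $1.2/\varepsilon$. Markov's polynomial inequality bounds its slope by $1.2j^2/(\varepsilon z_0)$, which proves the claim.

We will contradict (B.2) using the following consequence of Cauchy's estimates.

(T) If an entire function is bounded by $e^X$ on $|w|\le2$, with $X\ge1$, then its Taylor polynomial of degree $\lfloor6X\rfloor$ has error at most $e^X2^{-5X}<0.1$ on $[0,1]$.

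Put $I=b\vartheta^2$. Let $\Gamma_x(w)$ be $F$ evaluated at the biases $\sin^2\big((\phi_0+w(\phi_1-\phi_0)x_i)/2\big)$, for $i=1,\dots,B$. This function is entire and periodic. It is bounded by $e^{\ell_0}$ on the real line, and $\Gamma_x(1)=F(p^x)$.

**Case 1: $b=10^{-5}\sqrt\kappa$.** In the variable $w(\phi_1-\phi_0)$, the function $\Gamma_x$ is a trigonometric polynomial of degree at most $b$. Bernstein's growth bound gives $|\Gamma_x(w)|\le e^{\ell_0+b\vartheta|\mathrm{Im}\,w|}$. On $|w|\le2$, this is at most $e^{\ell_0+2b\vartheta}$.

In the other two cases, $\ell$ is finite and $I\ell=10^{-5}\varepsilon B$.

**Case 2: $I\le\ell$.** For complex $\phi$,

$$|\sin^2(\phi/2)|+|\cos^2(\phi/2)|=\cosh(\mathrm{Im}\,\phi)\le e^{(\mathrm{Im}\,\phi)^2/2}.$$

Summing absolute weights down each decision tree gives $|f|\le e^{I(\mathrm{Im}\,w)^2/2}$ at the biases above. On the lines $|\mathrm{Im}\,w|=2\sqrt{\ell/I}\ge2$, we therefore have $|\Gamma_x|\le2e^{3\ell}\le e^{4\ell}$. Hadamard's three-lines theorem, applied between each of these lines and the real axis, gives $|\Gamma_x(w)|\le e^{\ell_0+4\sqrt{I\ell}}$ for $|w|\le2$.

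**Conclusion of Cases 1 and 2.** In both cases, (T) applies to every $\Gamma_x$ with $X=5\sqrt{10^{-5}\varepsilon B}$. The $i$th Taylor coefficient of $\Gamma_x$ is a homogeneous polynomial of degree $i$ in $x$. So $F(p^x)$ is within $0.1$ of a polynomial in $x$ of degree at most $6X$.

Averaging over independent $x_i\sim\mathrm{Ber}(z)$ gives a polynomial in $z$ of degree at most $6X$ that is within $0.1$ of $g$ on $[0,1]$. Since $36X^2<\varepsilon B/3$, this contradicts (B.2).

**Case 3: $I>\ell$.** Run the test under $p^0$. Let $L_i$ be the likelihood ratio of bias $p_1$ to bias $p_0$ for the outcomes seen so far from coin $i$. For complex $z$,

$$\rho g(z)+f(p^0)=\mathbb E_{p^0}\Big[\mathbf 1\{\text{accept}\}\prod_i\big(1+z(L_i-1)\big)\Big].$$

Fix $|z|\le1/2$. For $v>-1$, define

$$\psi(v)=v-\log(1+v),\qquad\Phi(v)=1+v\,\mathrm{Re}\,z+5|z|\psi(v).$$

The bound $\psi(v)\ge v^2/(2\max\{1,1+v\})$ implies $5\psi(v)\ge\min\{v^2/2,2|v|\}$. Hence

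$$|1+zv|\le1+v\,\mathrm{Re}\,z+\min\{|zv|^2/2,\ 2|zv|\}\le\Phi(v).$$

Moreover, $\Phi\ge1/2$. This is clear for $|v|\le1$, and for $v\ge1$ it follows from $\psi(v)\ge v/4$.

A flip of coin $i$ preserves $L_i$ in conditional expectation and increases $-\log L_i$ by at most $\vartheta^2$ in conditional expectation. The expected increase of $\Phi(L_i-1)$ is thus at most $5|z|\vartheta^2\le10|z|\vartheta^2\Phi(L_i-1)$. The other factors do not change. By induction over the flips,

$$\mathbb E_{p^0}\prod_i\Phi(L_i-1)\le e^{10|z|I}.$$

Set $z_0=\ell/(4I)<1/4$. For $|z|\le2z_0$ we obtain $|g(z)|\le2e^{6\ell}\le e^{7\ell}$. Applying (T) to $g(z_0w)$ gives an approximation on $[0,z_0]$ of degree at most $j=\lfloor42\ell\rfloor$. Then $j^2/z_0\le7056\,I\ell<\varepsilon B/3$, which again contradicts (B.2). ∎

### B.2 Proof of Lemma 4.2

The trees are independent given $\sigma$, so for privacy it suffices to treat one tree. We use induction on $m$. For $m=0$, the set of leaves is empty.

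For $m\ge1$, at most $k-1$ child subtrees contain $k^{m-1}$ or more of the chosen leaves. By polynomial interpolation, the labels of those children are independent and uniform, whatever the root label. Given all child labels, the subtrees are independent. In each remaining subtree, by induction, the law of the chosen leaves does not depend on the child's label. This proves privacy.

Choosing $f=f_u$ keeps a true claim true. At a false claim, $f(0)\ne f_u(0)$, so $f$ and $f_u$ agree on at most $k-1$ of the $2k$ evaluation points. The claim therefore stays false with probability at least $1/2$ in each round. ∎

### B.3 Proof of Lemma 4.3

It suffices to treat a deterministic strategy. For a transcript, let $\lambda_{i,j}$ be the likelihood of its outcomes from bank $i$, integrated against $\nu_j$. Let $\bar P$ be the transcript law when $\omega$ is uniform. On the support of $\bar P$, put

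$$\beta_i=\frac{\lambda_{i,0}-\lambda_{i,1}}{\lambda_{i,0}+\lambda_{i,1}}\in[-1,1].$$

Given $\omega$, the transcript has density $\prod_i(1+(-1)^{\omega_i}\beta_i)$ with respect to $\bar P$. Expand this product and average under each law of $\omega$. The terms with fewer than $h$ factors agree, so the TV distance is at most

$$\sum_{|T|\ge h}\bar{\mathbb E}\prod_{i\in T}|\beta_i|. \tag{B.3}$$

For a partial transcript, set $U_i=0$ if bank $i$ has been flipped more than $b$ times. Otherwise, let $U_i$ be the largest conditional expectation of the final $|\beta_i|$ obtainable by continuing on that bank alone, with at most $b$ flips of it in total.

Initially $U_i\le\eta$, because $\bar{\mathbb E}|\beta_i|$ is exactly the TV distance achieved by a strategy on one bank. Under $\bar P$, the banks remain independent given the transcript. A flip in bank $i$ changes only $U_i$, and cannot increase it in conditional expectation. So $\prod_{i\in T'}U_i$ is a supermartingale for each fixed $T'$, and its final mean is at most $\eta^{|T'|}$.

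At the end, fewer than $h/2$ banks have been flipped more than $b$ times. Every other bank has $|\beta_i|\le U_i$, since stopping is an allowed continuation. Thus, for $|T|\ge h$,

$$\prod_{i\in T}|\beta_i|\le\sum_{T'\subseteq T,\ |T'|\ge h/2}\ \prod_{i\in T'}U_i.$$

There are at most $3^N$ pairs $T'\subseteq T$, so (B.3) is at most $3^N\eta^{h/2}$. ∎

### B.4 Banks inside an MDP

A choice among $J$ target states can be implemented by a deterministic binary tree of depth $\lceil\log_2J\rceil$, repeating targets if necessary. One action goes left and all other actions go right. Counting the targets, this uses fewer than $3J$ states.

A *loop state* gives reward $1$. Each of its actions stays in place with some probability, and otherwise moves to an absorbing sink. All other states give reward $0$. If the largest staying probability is $p$, the loop state has optimal value $\bar V(p)=1/(1-\gamma p)$.

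We implement a bank as a choice among $R+1$ loop states. In one of them, every staying probability is $\gamma$. The staying probabilities in the others are the $B=RA$ biases of the bank. A query to one of these pairs is a coin flip.

Let $0<\delta\le1/(2H)$, $p_0=\gamma$ and $p_1=\gamma+\delta$. On $[p_0,p_1]$ we have $p(1-p)\ge1/(4H)$. Now $d\phi/dp=(p(1-p))^{-1/2}$, and the KL divergence is at most $\delta^2/(p_1(1-p_1))$. We may therefore take

$$\vartheta=2\delta\sqrt H.$$

Since $\bar V(\gamma)\ge H/2$ and $\bar V'=\gamma\bar V^2$, the difference $G=\bar V(p_1)-\bar V(p_0)$ is at least $\delta H^2/8$. The best loop state in the bank has value $\bar V(\gamma)+G\,y(p)$, where

$$y(p)=\frac{\bar V(\max\{\gamma,\|p\|_\infty\})-\bar V(\gamma)}G.$$

This is a score with $y_{\max}\le4/(\delta H)$. In both applications below, this bound is at most $H/\Delta$.

### B.5 Proof of Theorem 4.1

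**Parameters.** Let $k=\lceil\sqrt{\log S}\rceil$, and let $m$ be the largest integer with $(16k)^m\le S/\Lambda^2$. Then $m=(2+o(1))\log S/\log\log S$. For large $S$,

$$2\Lambda\le2^m\le\Lambda^2,\qquad S/\Lambda^{11}\le h:=k^m\le S,\qquad tq^k=\Lambda^{o(1)}.$$

Set

$$R=8^m,\qquad\varepsilon=\frac{4^{-m}}{qt},\qquad\delta=\frac{2^{m+6}t\Delta}{H^2},\qquad\ell=\frac{2(\log K+2S)}h.$$

Then $\ell\ge1$, and (4.2) gives $\delta\le1/(2H)$. We also have $\log(y_{\max}/\varepsilon)=O(\log^2S)$, while $\varepsilon B=2^mA/(qt)\ge\Lambda^{1-o(1)}A$. So Lemma 4.1 applies. Let $\nu_0,\nu_1$ and $b$ be as in that lemma.

**Tasks.** There is a state for every claim. An internal claim offers a choice among its $q^{k-1}$ permitted polynomials. From the state of the chosen polynomial, every action makes the random move of the checking game. Each leaf claim is the entry state of its own bank.

Together with the sink, this uses at most

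$$3t(2k)^m\big(q^k+q(R+1)\big)+1\le10\,tq^k(16k)^m\le S/\Lambda$$

states. The remaining states form $\mathcal S_0$. From any of them, action $a$ leads to the claim $(i\text{th root},\ a_i)$ for a uniform $i\in\{1,\dots,t\}$.

Every path from $\mathcal S_0$ first reaches a loop state after the same number $D=O(mk\log q)=O(\log^{3/2}S)$ of steps. Hence $\gamma^D\ge1-D/H\ge1/2$.

To draw a task from $\mathcal P_\sigma$, share $\sigma$ with fresh randomness. Then draw the banks independently, from $\nu_1$ at true leaf claims and from $\nu_0$ at false ones. The rest of the MDP is the same in every task.

**The optimal action.** Let $y_{u,v}$ be the score of the bank at leaf claim $(u,v)$. Define

$$Z_u=\mathbf 1\{y_{u,\sigma_u}<1\}+\sum_{v\ne\sigma_u}y_{u,v}.$$

For every $v$,

$$y_{u,\sigma_u}-y_{u,v}\ge\mathbf 1\{v\ne\sigma_u\}-Z_u. \tag{B.4}$$

By (4.1), the average $\bar Z$ of $Z_u$ over the leaves has mean at most $q\varepsilon=4^{-m}/t$. Markov's inequality gives $\bar Z\le2^{-m-1}/t$ with probability at least $1-2^{1-m}\ge1-1/\Lambda$. Fix a task for which this holds, a state $s\in\mathcal S_0$, and an action $a\ne\sigma$.

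Take action $a$ and continue optimally, reaching a random leaf claim $(u,v)$. The leaf $u$ is uniform, as it is under every policy. The root claim is false with probability at least $1/t$, so Lemma 4.2 gives $\Pr[v\ne\sigma_u]\ge2^{-m}/t$. After action $\sigma$, the agent can instead reach the true claim at a uniform leaf. By (B.4),

$$Q^\star(s,\sigma)-Q^\star(s,a)\ge\gamma^DG\Big(\frac{2^{-m}}t-\bar Z\Big)\ge\frac{\delta H^2}{2^{m+5}t}=2\Delta.$$

This proves part 1.

**Indistinguishability.** For large $S$, we have $\vartheta^2\le\Lambda^5\Delta^2/H^3$ and $\varepsilon B\ge A$, so $\kappa\ge c/\Lambda^5$. Also $\ell\le6\Lambda^{11}\max\{1,(\log K)/S\}$. It follows that $b\ge\Lambda^{-17}n_K/S$, and hence $hb/2\ge\Lambda^{-30}n_K\ge n$.

There are at most $S$ banks. By Lemma 4.2, the truth values of any fewer than $h$ leaf claims have a law that does not depend on $\sigma$. Queries that are not coin flips can be simulated without knowing the task. Lemma 4.3 therefore shows that $n$ queries to one task distinguish $\mathcal P_\sigma$ from $\mathcal P_{\sigma'}$ with advantage at most

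$$3^Se^{-\ell h/2}=3^Se^{-2S}/K\le2^{-S}/K.$$

This advantage is zero when $K=\infty$.

Now change the distributions of the tasks from $\mathcal P_\sigma$ to $\mathcal P_{\sigma'}$ one at a time. In each step, all other tasks can be treated as internal randomness, so interleaving does not affect the bound. The output laws under $\mathcal P_\sigma$ and $\mathcal P_{\sigma'}$ are thus within TV distance $2^{-S}$.

Fix $\sigma'$. Under $\mathcal P_{\sigma'}$, some action $\sigma$ receives expected probability at most $1/A$ on average over $\mathcal S_0$. This $\sigma$ satisfies part 2. ∎

### B.6 Proof of Corollary 4.1

Use two banks with $R=\lfloor S/12\rfloor$, $\varepsilon=1/400$, $\delta=64\Delta/H^2$ and $\ell=\log(200K)$. Lemma 4.1 applies for large $S$, with $\kappa=\Omega(Sc)$. From each state outside the banks and the sink, actions $1$ and $2$ enter the corresponding bank, and all other actions go to the sink. Paths to the loop states have length $O(\log S)$, so their discount is at least $1/2$.

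For $\sigma\in\{1,2\}$, draw bank $\sigma$ from $\nu_1$ and the other bank from $\nu_0$. With probability at least $1-3\varepsilon>0.99$, the score of bank $\sigma$ exceeds the other score by at least $1/2$. Action $\sigma$ then leads by at least $G/4\ge2\Delta$. So $\alpha^\star(s)\le0.01$ at the outside states.

If $n\le10^{-5}\kappa/\ell$, replacing the $2K$ banks one at a time changes the output law by at most $2Ke^{-\ell}=0.01$. Fix an outside state $s$. For one of the two values of $\sigma$, we have $\mathbb E\hat\pi_0(\sigma|s)\le0.505$. Then $\mathbb E\,\alpha_\Delta(s;\hat\pi_0)\ge0.49>\alpha^\star(s)+1/4$. ∎

## C Upper bound

### C.1 Three tools

The first tool is a version of a coefficient bound of Vinayak et al. (2019, Lemma 4.4).

**Lemma C.1.** *Let $\chi:[0,1]\to[0,1]$ be a polynomial of degree at most $d$, with $d\ge1$, and let $\ell\ge1$. From $N=2d+\lceil d^2/\ell\rceil$ flips of a coin with bias $\mu$, one can estimate $\chi(\mu)$ without bias and with absolute value at most $(d+1)^2e^{4\ell}$.*

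*Proof.* Let $\mathsf L_j$ be the Legendre polynomials on $[0,1]$, normalized to have maximum absolute value $1$. Write $\chi=\sum_{j\le d}a_j\mathsf L_j$. Orthogonality gives $|a_j|\le2j+1$.

Given $X$ heads, draw $Y\sim\mathrm{Beta}(X+1,N-X+1)$. The eigenvalue formula for the Bernstein–Durrmeyer operator (Derriennic, 1981) states that

$$\mathbb E\,\mathsf L_j(Y)=\lambda_j\mathsf L_j(\mu),\qquad\lambda_j=\prod_{i=1}^j\frac{N+1-i}{N+1+i}.$$

Since $N\ge2d$, we have $1/\lambda_j\le\exp(\sum_{i\le d}4i/N)\le e^{4\ell}$. The estimator $\sum_ja_j\mathsf L_j(Y)/\lambda_j$ has both properties. ∎

**Lemma C.2.** *Suppose an algorithm adaptively tosses at most $J$ coins and outputs an array bounded in absolute value by $W_0$. Suppose each coin's bias has an unbiased estimator, bounded in absolute value by $W$, that uses at most $b$ queries. Then the mean output has an unbiased estimator, bounded in absolute value by $W_0(2W+2)^J$, that uses at most $Jb$ queries.*

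*Proof.* Replace each toss by a fair bit, and draw a fresh estimate $Z$ of its bias. Multiply the output by $2Z$ for heads or by $2(1-Z)$ for tails. Condition on the algorithm's internal randomness. For any outcome sequence, its probability under fair bits times its expected multiplier equals its probability under the original coins. ∎

**Lemma C.3.** *For $0\le p_0<p_1\le1$ and $\eta\in(0,1/2)$, there is a polynomial $\chi:[0,1]\to[0,1]$ of degree $O(\log(1/\eta)/(\sqrt{p_1}-\sqrt{p_0}))$ that is at most $\eta$ on $[0,p_0]$ and at least $1-\eta$ on $[p_1,1]$.*

*Proof.* On $[-1,1]$, take the even piecewise linear ramp that rises from $0$ at $|x|=\sqrt{p_0}$ to $1$ at $|x|=\sqrt{p_1}$. Jackson's theorem approximates it within $1/8$ by a polynomial of degree $O(1/(\sqrt{p_1}-\sqrt{p_0}))$. The even part of that polynomial is a polynomial in $p=x^2$ with the same error bound.

Add $1/8$ and multiply by $4/5$. The result takes values in $[0,1]$, is at most $1/5$ on $[0,p_0]$, and is at least $4/5$ on $[p_1,1]$. Compose it with the acceptance probability of a majority vote over $O(\log(1/\eta))$ tosses. ∎

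### C.2 Proof of Lemma 5.1

If $\tau<0$, take $\Psi=1$. If $\tau+\delta>1$, take $\Psi=0$. Otherwise, let

$$\Psi(\mu)=\chi_2\Big(\frac1A\sum_a\chi_1(\mu_a)\Big).$$

Here $\chi_1:[0,1]\to[0,1]$, chosen below, is at most $1/(8A)$ on $[0,\tau]$ and at least $1-1/(8A)$ on $[\tau+\delta,1]$. The polynomial $\chi_2$ comes from Lemma C.3 with thresholds $1/(8A)$ and $1/(2A)$ and error $\eta$. It has degree $\tilde O(\sqrt A)$. The required inequalities for $\Psi$ follow directly.

**If $\ell\le\sqrt A$,** let $\chi_1$ be the acceptance probability of an empirical mean test with $O(\log(8A)/\delta^2)$ flips. Running this test on a uniformly chosen coin produces a toss with bias $A^{-1}\sum_a\chi_1(\mu_a)$. Lemma C.1, applied to $\chi_2$, needs $\tilde O(A/\ell)$ such tosses and gives the bound $e^{\tilde O(\ell)}$.

**If $\ell>\sqrt A$,** take $\chi_1$ from Lemma C.3. It has degree $\tilde O(1/\delta)$. Apply Lemma C.1 with parameter $\ell/\sqrt A$ to a uniformly chosen coin. This estimates $A^{-1}\sum_a\chi_1(\mu_a)$ without bias, using $\tilde O(1/\delta+\sqrt A/(\delta^2\ell))$ flips, with bound $e^{\tilde O(\ell/\sqrt A)}$.

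Next apply Lemma C.1 to $\chi_2$ with parameter $\sqrt A$. This needs $\tilde O(\sqrt A)$ tosses and has bound $e^{\tilde O(\sqrt A)}$. Lemma C.2 combines the two estimators with the stated cost and bound. ∎

### C.3 Proof of Theorem 5.1

**From votes to a policy.** Suppose each task yields a random array $Y$ with $|Y(s,a)|\le W$ and

$$\mathbf 1\{Q^\star(s,a)=V^\star(s)\}-\tfrac\varepsilon4\le\mathbb E[Y(s,a)\mid M]\le\mathbf 1\{Q^\star(s,a)\ge V^\star(s)-\Delta\}+\tfrac\varepsilon4. \tag{C.1}$$

If $K\ge32W^2\varepsilon^{-2}\log(2SA/\varepsilon)$, Hoeffding's inequality puts all empirical averages within $\varepsilon/4$ of their means with probability at least $1-\varepsilon$. On that event, the greedy action at $s$ has mean vote at least $\max_a\xi(s,a)-3\varepsilon/4$. The right side of (C.1) then gives $\alpha_\Delta(s;\hat\pi_0)\le\alpha^\star(s)+\varepsilon$.

**Ordinary votes.** By the result of Azar et al. stated in Section 3, $\tilde O(Sc)$ queries give $\|\hat Q-Q^\star\|_\infty\le\Delta/4$ with probability at least $1-\varepsilon/4$. The votes

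$$Y(s,a)=\mathbf 1\{\hat Q(s,a)\ge\max_{a'}\hat Q(s,a')-\Delta/2\}$$

satisfy (C.1) with $W=1$. This proves the bound $\tilde O(Sc)$.

**An ideal algorithm.** For $v\in[0,H]^{\mathcal S}$, one query produces a coin flip with bias

$$\mu_{s,a}(v)=\frac{r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')}{H}\in[0,1].$$

Set $\delta=\Delta/(64H^2)$. Suppose for now that each threshold test is answered by a toss with bias $\Psi$ from Lemma 5.1. Call an answer *valid* if it is yes and the maximum exceeds $\tau$, or if it is no and the maximum is below $\tau+\delta$. Each answer is invalid with conditional probability at most $\eta$.

When all answers are valid, $\lceil\log_2(1/\delta)\rceil$ steps of binary search in $[0,1]$ find $\max_a\mu_{s,a}(v)$ within $2\delta$. Multiplying by $H$ gives a Bellman update with error at most $2\delta H$. Starting from zero, $\lceil H\log(32H/\Delta)\rceil$ sweeps produce $v$ with

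$$\|v-V^\star\|_\infty\le\Delta/32+2\delta H^2=\Delta/16.$$

Now choose $(s,a)$ uniformly, and test the single coin $\mu_{s,a}(v)$ at threshold $\tau=(v(s)-\Delta/2)/H$. If $a$ is optimal, then $H\mu_{s,a}(v)\ge v(s)-\Delta/8$, so the only valid answer is yes. If $Q^\star(s,a)<V^\star(s)-\Delta$, then $H\mu_{s,a}(v)<v(s)-7\Delta/8$, so the only valid answer is no. Output $SA$ times the answer in entry $(s,a)$, and zero elsewhere.

This algorithm makes $J=\tilde O(SH)$ tests. With $\eta=\varepsilon/(4J)$, its output satisfies (C.1).

**Signed votes.** Algorithm 1 is the simulation of this ideal algorithm given by Lemmas 5.1 and C.2. Its votes have the same conditional means, so they also satisfy (C.1). Their bound $W$ has $\log W=\tilde O(SH\ell)$. Thus $K\ge\exp(SH\ell\Pi)$ tasks suffice, for a polylogarithmic factor $\Pi\ge1$ independent of $K$ and $\ell$.

Choose $\ell=(\log K)/(SH\Pi)$. If $\ell\ge1$, then $\log K\ge S$, and the number of queries per task is

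$$\tilde O\Big(SH\Big(\frac{\sqrt A}\delta+\frac A{\delta^2\ell}\Big)\Big)=\tilde O\Big(H^{3/2}S\sqrt c+\frac{H^3S^2c}{\log K}\Big)=\tilde O(H^3n_K).$$

If $\ell<1$, then $n_K\ge Sc/(H\Pi)$, so ordinary votes already use $\tilde O(Hn_K)$ queries. Using the cheaper available method proves the theorem. ∎
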